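# Finite-Time Global Convergence of Gradient Descent-Ascent to Local Minmax Equilibrium in Nonconvex-PŁ Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent-ascent with timescale separation (τ-GDA) in zero-sum games whose cost is nonconvex for the minimizing player and satisfies the Polyak-Łojasiewicz (PŁ) condition for the maximizing player. Fiez, Ratliff, Mazumdar, Faulkner, and Narang gave an asymptotic guarantee of convergence to local minmax equilibria, under a strict saddle assumption, and asked for a finite-time version. We prove one for costs with a Lipschitz Hessian. From any initialization, τ-GDA with small random perturbations reaches an approximate local minmax equilibrium in $\widetilde O(\kappa^2\varepsilon^{-2})$ steps with exact gradients and $\widetilde O(\kappa^4\varepsilon^{-4})$ steps with stochastic gradients, where $\kappa$ is the condition number. No strict saddle assumption or inner loop is needed, and best responses may form a continuum. The curvature tolerance is $\kappa^{3/4}\sqrt{\rho\varepsilon}$, where $\rho$ is the Lipschitz constant of the Hessian. Earlier perturbed gradient methods have tolerance $\kappa^{3/2}\sqrt{\rho\varepsilon}$ and require strong concavity.

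## 1 Introduction

This paper concerns the game
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}f(x,y),\qquad d=d_1+d_2,$$
where $f(\cdot,y)$ may be nonconvex and $f(x,\cdot)$ is PŁ. Strongly concave (SC) inner problems are a special case.

A stationary point need not solve such a game: it can be a local maximum of the minimizing player's worst-case cost. Fiez et al. [1, Theorem 2] show that deterministic τ-GDA converges from almost every initialization to a strict local minmax equilibrium, provided the Jacobian of the dynamics has no eigenvalue on the imaginary axis at any critical point. Their theorem has no rate and does not allow stochastic gradients. Its hypothesis also fails whenever the best responses at a critical point are not isolated. They ask whether a variant of τ-GDA has a finite-time guarantee matching those of nonconvex optimization [1, Section 6]. We answer this question affirmatively and remove all three restrictions.

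### 1.1 Contributions

1) Theorem 1 shows that, for the timescale separation used in [1], the Jacobian at any best response has a real eigenbasis with dimension-free bounds.

2) Theorem 2 extends the asymptotic guarantee of [1] to games with non-isolated best responses.

3) Theorem 3, our main result, shows that most iterates of perturbed τ-GDA are approximate local minmax equilibria, with exact or stochastic gradients. Up to logarithms, the leading terms are those known for reaching stationarity alone.

4) Corollary 1 gives a rate for the last iterate under a strict saddle condition on the worst-case cost. Proposition 1 shows that the dependence of Theorem 3 on the curvature tolerance is tight for exact gradients, including the power of $\kappa$.

### 1.2 Practical Motivation

**Example 1.** Let $f(x,y)=h(x,My)$, where $h$ is strongly concave in its second argument and $M$ has a kernel, as for a critic with redundant features. The game is nonconvex-PŁ and every best-response set contains a line. Nonlinear overparameterization produces curved best-response sets. Neither [1, Theorem 2] nor results requiring strong concavity in $y$ apply as stated.

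### 1.3 Organization

Sections 2 and 3 give related work and preliminaries. Section 4 analyzes the linearized dynamics, Section 5 states the convergence results, and Section 6 discusses their limits. The proofs are in the appendix.

## 2 Related Work

**Table 1.** Gradient complexity of guarantees for local minmax equilibria.

| Class | Method | Exact | Stochastic | Curvature tolerance |
|---|---|---|---|---|
| SC | Perturbed GDmax, nested [2] | $\widetilde O(\kappa^2\varepsilon^{-2})$ | – | $\kappa^{3/2}\sqrt{\rho\varepsilon}$ |
| SC | Accelerated, nested [3] | $\widetilde O(\kappa^{7/4}\varepsilon^{-7/4})$ | – | $\kappa^{3/2}\sqrt{\rho\varepsilon}$ |
| PŁ, strict saddles | τ-GDA [1] | asymptotic | – | – |
| PŁ | **Perturbed τ-GDA (Theorem 3)** | $\widetilde O(\kappa^2\varepsilon^{-2})$ | $\widetilde O(\kappa^4\varepsilon^{-4})$ | $\kappa^{3/4}\sqrt{\rho\varepsilon}$ |

**Nonconvex-PŁ Zero-Sum Games.** Existing rates concern first-order stationarity [1, 4, 5, 6]. Ha [7] shows that the complexity of stochastic τ-GDA for that task is of order $\kappa^2\varepsilon^{-2}+\kappa^4\sigma^2\varepsilon^{-4}$, and that $\tau$ must be of order at least $\kappa^2$. We know of no earlier finite-time second-order guarantee for this class.

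**Nonconvex-SC Zero-Sum Games.** Second-order guarantees are known for nested methods [2, 3], a stochastic recursive gradient method [8], and Newton-type methods [9, 10]. We know of none for single-loop τ-GDA. Zhou et al. [10] identified $\kappa^{3/2}\rho$ as the effective Hessian Lipschitz constant in SC games and exploited it in a cubic Newton method on an envelope of the worst-case cost. We reach the same scale with gradients alone and without strong concavity. Li et al. [11] bound the Jacobian spectrum of τ-GDA near an equilibrium.

**Escaping Saddle Points.** We use the strategy of Jin et al. [12], who first localize a run that makes little progress and then couple two such runs. Two obstacles arise in games. The Jacobian is not symmetric, and nothing contracts the maximizing player along its best-response set. For the first we use an inner product known from the study of saddle point matrices [13, 14]. For the second we prove that motion along that set is of higher order (Lemma 5).

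## 3 Preliminaries

**Notation.** Write $z=(x,y)$, $u=\nabla_1f$, $v=\nabla_2f$, $A=\nabla_1^2f$, $B=\nabla_{12}f$, and $C=-\nabla_2^2f$. Superscripts $x$ and $y$ select blocks of a vector. Define
$$\phi(x)=\max_yf(x,y),\qquad Y_*(x)=\operatorname*{argmax}_yf(x,y),\qquad D(z)=\phi(x)-f(z).$$
Let $\mathcal M=\{z:D(z)=0\}$, and let $\operatorname{dist}(z)$ be the distance from $y$ to $Y_*(x)$.

**Classes of Games.** The following assumption holds throughout.

**Assumption 1.** The cost $f$ is $C^2$, with $\|A\|,\|B\|\le L_1$ and $\|C\|\le L_2$. Every $Y_*(x)$ is nonempty, $\phi$ is bounded below, and $\|v\|^2\ge2\mu D$ for some $\mu>0$.

Enlarging $L_1$ if necessary, we take $\kappa:=L_1/\mu\ge1$, and we put $L=L_1+L_2$. We use two known facts. First, $D\ge\frac\mu2\operatorname{dist}^2$ [15, Theorem 2]. Second, $\phi$ is differentiable with $\nabla\phi(x)=u(x,y)$ for all $y\in Y_*(x)$ [4, Lemma A.5]. Consequently
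$$\operatorname{dist}(z)\le\|v(z)\|/\mu,\qquad \|u(z)-\nabla\phi(x)\|\le L_1\operatorname{dist}(z)\le\kappa\|v(z)\|.\tag{1}$$
In particular, each $y\in Y_*(x)$ is within $\kappa\|x-x'\|$ of $Y_*(x')$, so $\nabla\phi$ is $2\kappa L_1$-Lipschitz.

The finite-time results need one more assumption.

**Assumption 2.** The Hessian $\nabla^2f$ is $\rho$-Lipschitz, with $\rho>0$. The oracle returns $\nabla f(z)+\Xi(z;\theta)$, where for all $z,z'$,
$$\mathbb E\,\Xi(z;\theta)=0,\qquad\mathbb E\|\Xi(z;\theta)\|^2\le\sigma^2,\qquad\mathbb E\|\Xi(z;\theta)-\Xi(z';\theta)\|^2\le\ell^2\|z-z'\|^2.$$

Exact gradients correspond to $\sigma=\ell=0$. The last condition is a mean-square form of the Lipschitz sample assumption in [12].

**Learning Dynamics.** Perturbed τ-GDA is the update
$$x_{k+1}=x_k-\gamma\big(u(z_k)+\zeta_k^x\big),\qquad y_{k+1}=y_k+\tau\gamma\big(v(z_k)+\zeta_k^y\big),\qquad\zeta_k=\Xi(z_k;\theta_k)+\xi_k.$$
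Here $\xi_k$ is uniform on the centered ball of radius $r$ in $\mathbb R^d$, the $\theta_k$ are identically distributed, and all these variables are independent. Deterministic τ-GDA has $\zeta_k=0$. We always require
$$\tau\ge7\kappa^2,\qquad\eta:=\tau\gamma\le\frac1{2L}.\tag{2}$$
This includes the learning rates of [1, Theorem 2] and implies $\gamma\kappa^2L\le1/14$.

**Equilibrium Notions.** The next lemma is a parametric form of the Morse-Bott property of PŁ functions [16].

**Lemma 1.** *At each point of $\mathcal M$, the spectrum of $C$ lies in $\{0\}\cup[\mu,\infty)$ and $\operatorname{range}B^\top\subseteq\operatorname{range}C$. Moreover, $\phi\in C^2$, and $\nabla^2\phi=A+BC^\dagger B^\top$ on $\mathcal M$.*

**Definition 1.** A point $z$ is an *$(\varepsilon,\delta)$-local minmax equilibrium* if
$$\|\nabla\phi(x)\|\le\varepsilon,\qquad\|v(z)\|\le\varepsilon/\kappa,\qquad\nabla^2\phi(x)\succeq-\delta I.$$
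It is a *leader-strict local minmax equilibrium* if $z\in\mathcal M$, $\nabla\phi(x)=0$, and $\nabla^2\phi(x)\succ0$.

The first notion is the one used in [2, 3], with an added requirement on the maximizing player. Points of the second kind are local minmax points in the sense of [17], because nearby $x$ have nearby best responses. When $C$ is nonsingular they are exactly the strict local minmax equilibria of [1].

## 4 Local Stability Analysis

Let $N=\operatorname{diag}(I,-I/\tau)$. The deterministic update is $z\mapsto z-\gamma N^{-1}\nabla f(z)$, with Jacobian $I-\gamma J$, where $J=N^{-1}\nabla^2f$.

**Theorem 1.** *Let $z^*\in\mathcal M$, $\tau\ge7\kappa^2$, and $E=\mathbb R^{d_1}\times\operatorname{range}C(z^*)$. Then $J=J(z^*)$ vanishes on $E^\perp$, and the following hold.*

1. *The space $E$ has a basis $(w_i)$ with $Jw_i=\lambda_iw_i$ and $\lambda_i\in[-L_1,\tau L]$, such that $N^{-1}=\sum_is_iw_iw_i^\top$ on $E$ for some signs $s_i$.*
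2. *The matrices $U=[w_i]$ and $\Gamma=\operatorname{diag}(\lambda_i+2L_1)$ satisfy $\|U\|^2\le32\tau$ and $\|U\Gamma^{-1/2}\|^2\le49/\mu$.*
3. *If $\lambda_{\min}(\nabla^2\phi(x^*))\le-\delta<0$, then $\min_i\lambda_i\le-\delta$.*

By part 2, unstable eigenvectors have length $O(\sqrt\kappa)$, although a general eigenvector may have length of order $\sqrt\tau$. This is the source of the improved curvature tolerance.

**Remark 1.** Lemma 8 of [1] states that $C\succ0$ at critical points of every nonconvex-PŁ game. Example 1 shows that this can fail. The strict saddle assumption of [1] makes $J$ nonsingular at critical points, and so forces both $C$ and $\nabla^2\phi$ to be nonsingular there.

## 5 Convergence Analysis

### 5.1 Asymptotic Convergence to Local Minmax Equilibrium

We use a potential from the family in [1, 5], together with its dissipation:
$$V=\phi+D,\qquad\mathcal E=\gamma\|\nabla\phi\|^2+\eta\|v\|^2,\qquad\Delta=V(z_0)-\inf\phi.$$
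A subscript $k$ means evaluation at $z_k$. By (1) and (2), $\gamma\|u\|^2\le2\mathcal E$.

**Lemma 2.** *There are vectors $h_k$, determined by $z_k$, with $\|h_k\|^2\le2\eta\mathcal E_k$ and*
$$V_{k+1}\le V_k-\tfrac12\mathcal E_k+\langle h_k,\zeta_k\rangle+L\eta^2\|\zeta_k\|^2.\tag{3}$$
*With exact gradients, $V_{k+1}\le V_k-\frac14\mathcal E_k+3\eta r^2$.*

**Theorem 2.** *Suppose $\nabla^2\phi$ is nonsingular at every critical point of $\phi$. For almost every $z_0$, deterministic τ-GDA either has $\|x_k\|\to\infty$ or converges at an eventually linear rate to a leader-strict local minmax equilibrium. If $\phi$ is coercive, only the second case occurs.*

The hypothesis is weaker than that of [1], by Remark 1. The first alternative cannot be dropped, since $\log(1+e^x)-y^2$ has no critical point.

### 5.2 Convergence Rates to Local Minmax Equilibrium

From now on Assumption 2 holds and $r>0$. Fix $\varepsilon>0$ and $0<\delta\le7\kappa^2\mu/\tau$. For $\tau=7\kappa^2$, the latter condition is $\delta\le\mu$. Choose
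$$\iota\ge4\log\Big(2+\frac{\delta\sqrt d}{\rho\gamma r}\Big),\qquad\text{and set}\qquad\bar\varepsilon=\min\Big\{\varepsilon,\ \frac{\delta^2}{\kappa^{3/2}\rho\iota^2}\Big\}.$$
We use the unoptimized constants $a=10^{-4}$ and $c=a^4/4000$, and the scales
$$T=\Big\lceil\frac\iota{\gamma\delta}\Big\rceil,\qquad R=\frac{a\delta}{\kappa\rho\iota},\qquad F=\frac{a^2R^2}{\kappa\gamma T}.$$
For $\beta\in(0,1]$, consider the conditions
$$L\tau\eta(\sigma^2+r^2)\le c\beta\bar\varepsilon^2,\qquad L\eta\ell^2\le\frac{c\delta^2}{\kappa^2\iota^2}.\tag{4}$$

**Lemma 3 (Escape).** *Suppose (4) holds with $\beta=1$. If $\mathcal E_0\le F/T$ and $\lambda_{\min}(\nabla^2\phi(x_0))\le-\delta$, then $\sum_{k=0}^T\mathcal E_k>F$ with probability at least $1/2$.*

Lemma 2 limits the total dissipation, and Lemma 3 charges part of it to each visit to a saddle. Together they give the main result.

**Theorem 3.** *Consider a nonconvex-PŁ game satisfying Assumptions 1–2, learning rates satisfying (2), any initialization $z_0$, and any $\beta\in(0,1)$.*

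*(a) Suppose (4) holds and $K\ge\dfrac{\Delta}{c\beta\gamma\bar\varepsilon^2}+\dfrac{2\iota}{\gamma\delta}$. Then an iterate drawn uniformly from $z_0,\dots,z_{K-1}$ is an $(\varepsilon,\delta)$-local minmax equilibrium with probability at least $1-\beta$.*

*(b) Suppose gradients are exact, $\tau r^2\le c\bar\varepsilon^2$, and $K\ge\dfrac{\Delta}{c\gamma\bar\varepsilon^2}+\dfrac{\iota\log(e/\beta)}{c\gamma\delta}$. Then, with probability at least $1-\beta$, at least half of $z_0,\dots,z_{K-1}$ are $(\varepsilon,\delta)$-local minmax equilibria.*

To read off a rate, fix $\beta$, take $\tau=7\kappa^2$ and $r^2=c\beta\bar\varepsilon^2/\tau$, and take the largest $\eta$ allowed by (2) and (4). Then $1/(\gamma r)$ is polynomial in $\iota$ and the problem parameters, so a logarithmic $\iota$ is admissible. We obtain
$$K=\widetilde O\Big(\kappa^2L\Big(\frac\Delta{\varepsilon^2}+\frac{\kappa^3\rho^2\Delta}{\delta^4}+\frac1\delta\Big)\Big(1+\frac{\kappa^2\sigma^2}{\bar\varepsilon^2}+\frac{\kappa^2\ell^2}{\delta^2}\Big)\Big).$$
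The dimension appears only in the logarithm. For $\delta=\kappa^{3/4}\sqrt{\rho\varepsilon}$ and small $\varepsilon$, the leading term is $\kappa^2L\Delta\varepsilon^{-2}$ with exact gradients and $\kappa^4L\Delta\sigma^2\varepsilon^{-4}$ with stochastic gradients. At a prescribed $\delta$, the bound of [2] has $\kappa^6\rho^2$ where ours has $\kappa^3\rho^2$.

A strict saddle condition upgrades the result to convergence of the last iterate.

**Corollary 1.** *Suppose, for some $\varepsilon_0>0$, that $|\lambda_{\min}(\nabla^2\phi(x))|>\delta$ whenever $\|\nabla\phi(x)\|\le\varepsilon_0$. Run $K$ steps as in Theorem 3(b) with $\varepsilon=\delta\varepsilon_0/(32\kappa L_1)$, and then continue without perturbations. With probability at least $1-\beta$, the iterates converge to a leader-strict local minmax equilibrium $(x^*,y^*)$, and*
$$\|x_k-x^*\|^2+\operatorname{dist}(z_k)^2\le2(\varepsilon/\delta)^2(1-\gamma\delta)^{k-K}\qquad\text{for all }k\ge K.$$

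The term $\kappa^3\rho^2\Delta/(\gamma\delta^4)$ in Theorem 3(b) is necessary, even in SC games.

**Proposition 1.** *There is an absolute $c_1>0$ with the following property. Let $\kappa\ge2$, $\mu,\rho>0$, $0<\delta\le c_1\mu$, and $\Delta_0\ge\delta^3/(c_1\kappa^3\rho^2)$. Let (2) hold with $L_1=\kappa\mu$ and $L_2=3\mu$. There are an SC game on $\mathbb R\times\mathbb R$ with these constants and an initialization with $\Delta\le\Delta_0$ such that, with exact gradients, any $r\le\delta^2/(\kappa^2\rho)$, and any $K\le c_1\kappa^3\rho^2\Delta_0/(\gamma\delta^4)$, at least three quarters of the first $K$ iterates have $\phi''(x_k)<-\delta$.*

## 6 Discussion

Perturbed τ-GDA obtains second-order guarantees in nonconvex-PŁ games for a logarithmic overhead on its first-order cost. The finite-time results use a Lipschitz Hessian, which [1] does not assume. In SC games, accelerated nested methods retain a better exponent of $\varepsilon$ [3]. Proposition 1 concerns τ-GDA with exact gradients, and we do not claim that the stochastic bound is optimal under Assumption 2. We have not treated constrained games, the other question raised in [1].

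# Appendix

## A Preliminaries: Proof of Lemma 1

Fix $(x,y)\in\mathcal M$. Since $y$ is a maximizer, $C\succeq0$. Expanding the PŁ inequality at $(x,y+tq)$ as $t\to0$ gives $\|Cq\|^2\ge\mu q^\top Cq$. This proves the claim about the spectrum.

Given $p$, choose $y+q\in Y_*(x+p)$ with $\|q\|\le\kappa\|p\|$. Then
$$0=v(x+p,y+q)=B^\top p-Cq+o(\|p\|).$$
Projecting onto $\ker C$ shows that $\operatorname{range}B^\top\subseteq\operatorname{range}C$. Hence $Bq=BC^\dagger Cq=BC^\dagger B^\top p+o(\|p\|)$, and
$$\nabla\phi(x+p)-\nabla\phi(x)=Ap+Bq+o(\|p\|)=(A+BC^\dagger B^\top)p+o(\|p\|).$$
On $\mathcal M$, the matrix $C^\dagger$ is the continuous function $t\mapsto t/\max\{t,\mu\}^2$ applied to $C$. Since $q\to0$ as $p\to0$, the Hessian of $\phi$ is continuous. ∎

## B Stability Analysis: Proof of Theorem 1

Let $H=\nabla^2f(z^*)$. By Lemma 1, $H$ vanishes on $E^\perp$. Both $H$ and $N$ preserve $E$, and we work on that space.

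Put $\omega=\tau\mu/2$ and $W=\omega N-H$, and note that $L_1\le2\omega/7$. For $w=(p,q)\in E$, set $s=\sqrt\omega\|p\|$ and $t=\sqrt{\mu/2}\|q\|$. Then
$$w^\top Ww\ge(\omega-L_1)\|p\|^2-2L_1\|p\|\|q\|+\tfrac\mu2\|q\|^2\ge\tfrac57s^2-\tfrac4{\sqrt7}st+t^2\ge\tfrac1{12}(s^2+t^2).$$
Thus $W\succeq\frac\mu{24}I$.

**Proof of 1.** Since $W\succ0$ and $N$ is nonsingular, some basis $(w_i)$ diagonalizes both quadratic forms, with $w_i^\top Nw_i=s_i=\pm1$. It also diagonalizes $H$, so $Hw_i=\lambda_iNw_i$ for real $\lambda_i$. Write $w_i=(p,q)$ and pair this equation with $(p,-q)$:
$$\lambda_i(\|p\|^2+\|q\|^2/\tau)=p^\top Ap+q^\top Cq.$$
Therefore $-L_1\le\lambda_i\le\tau L$. Also $s_i(\omega-\lambda_i)=w_i^\top Ww_i>0$. Inverting the diagonalized forms gives
$$N^{-1}=\sum_is_iw_iw_i^\top,\qquad W^{-1}=\sum_i\frac{w_iw_i^\top}{|\omega-\lambda_i|},\qquad(H+2L_1N)^{-1}=\sum_i\frac{s_iw_iw_i^\top}{\lambda_i+2L_1}.$$

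**Proof of 2.** If $s_i=1$, then $|\omega-\lambda_i|\le\omega+L_1\le9\omega/7$. Hence
$$UU^\top=2\sum_{s_i=1}w_iw_i^\top-N^{-1}\preceq\tfrac{18}7\omega W^{-1}+\tau I\preceq32\tau I.$$
For $w=(p,q)\in E$, we have $\langle(p,-q),(H+2L_1N)w\rangle\ge\mu\|w\|^2$, so $\|(H+2L_1N)^{-1}\|\le1/\mu$. If $s_i=-1$, then $\lambda_i+2L_1\ge|\omega-\lambda_i|$. Hence
$$U\Gamma^{-1}U^\top\preceq(H+2L_1N)^{-1}+2W^{-1}\preceq\tfrac{49}\mu I.$$

**Proof of 3.** For $t>0$, let $Q(t)=A+tI+B(C+tI/\tau)^{-1}B^\top$. Lemma 1 gives $Q(t)\preceq\nabla^2\phi(x^*)+tI$, so $\lambda_{\min}(Q(\delta))\le0$. On the other hand, $Q(t)\succ0$ for $t>L_1$. Thus $Q(t)p=0$ for some $t\ge\delta$ and $p\ne0$. The vector $(p,(C+tI/\tau)^{-1}B^\top p)\in E$ is an eigenvector of $J$ with eigenvalue $-t$. ∎

## C Potential Function and Asymptotic Convergence

### C.1 Proof of Lemma 2

Since $V=2\phi-f$, smoothness gives
$$V(z+(p,q))\le V(z)+\langle2\nabla\phi-u,p\rangle-\langle v,q\rangle+3\kappa L_1\|p\|^2+\tfrac L2\|q\|^2.$$
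Write $g=\nabla\phi$ and $b=u-g$, so that $\gamma\|b\|^2\le\eta\|v\|^2/7$. Substitute $p=-\gamma(u+\zeta^x)$ and $q=\eta(v+\zeta^y)$. Using $\gamma\kappa L_1\le1/14$, the terms free of $\zeta$ satisfy
$$-\gamma\|g\|^2+\gamma\|b\|^2-\eta\|v\|^2+3\kappa L_1\gamma^2\|u\|^2+\tfrac L2\eta^2\|v\|^2\le-\tfrac47\gamma\|g\|^2-\big(\tfrac67-\tfrac3{49}-\tfrac14\big)\eta\|v\|^2\le-\tfrac12\mathcal E.$$
The terms quadratic in $\zeta$ are at most $L\eta^2\|\zeta\|^2$. The linear term has coefficient
$$h=\big(-\gamma(g-b)+6\kappa L_1\gamma^2(g+b),\ -\eta(1-L\eta)v\big).$$
Here $\|h^x\|^2\le\gamma^2(\|g\|+2\|b\|)^2\le2\gamma\mathcal E\le\eta\mathcal E$ and $\|h^y\|^2\le\eta\mathcal E$. This proves (3). If $\|\zeta\|\le r$, then $\langle h,\zeta\rangle\le\mathcal E/4+2\eta r^2$, which gives the last claim. ∎

### C.2 Proof of Theorem 2

By Lemma 2, $\sum_k\mathcal E_k<\infty$ and $\phi(x_k)\le V_0$. The second fact handles the coercive case. The first shows that $\nabla\phi(x_k)$, $v_k$, and $z_{k+1}-z_k$ tend to zero.

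Suppose $(x_k)$ has an accumulation point $x^*$. It is a nondegenerate, hence isolated, critical point of $\phi$. For large $k$ the sequence can neither enter nor jump over a given small annulus around $x^*$. Thus $x_k\to x^*$ and $V_k\downarrow\phi(x^*)$.

Nondegeneracy and the PŁ inequality give $V_k-\phi(x^*)=O(\mathcal E_k)$. By (3), both $V_k-\phi(x^*)$ and $\mathcal E_k$ decay geometrically. So do the step lengths, and $z_k$ converges linearly to a critical point $z^*\in\mathcal M$.

Unless $\nabla^2\phi(x^*)\succ0$, Theorem 1 shows that $I-\gamma J(z^*)$ has an eigenvalue greater than one. We apply [18, Theorem 2]: for a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Its hypothesis holds because $\|\gamma J\|\le2\gamma L_1+\eta L<1$. ∎

## D Escaping Saddle Points: Proof of Lemma 3

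Let $y^*$ be a point of $Y_*(x_0)$ nearest to $y_0$, and let $z^*=(x_0,y^*)$. In this appendix $H=\nabla^2f(z^*)$, $C=C(z^*)$, $J=J(z^*)$, and $\Pi$ is the orthogonal projection onto $\ker C$.

Put $S=\sqrt{\gamma TF}=aR/\sqrt\kappa$ and $\bar\sigma^2=\sigma^2+r^2$. From $\delta\le\mu$, $\tau\delta\le7\kappa^2\mu$, and $\iota/\delta\le\gamma T\le2\iota/\delta$, we get
$$F\le\mu S^2,\qquad\frac{\iota\rho R}\mu\le a,\qquad\frac{\rho\sqrt{\eta TF}}\mu\le3a^2,\qquad\frac{\iota\eta T\rho^2R^2}\mu\le14a^2,\qquad\frac FT\ge\frac{a^4\gamma\bar\varepsilon^2}4.\tag{5}$$
Condition (4) then gives
$$L\eta^2T\bar\sigma^2\le F/24,\qquad\sqrt{2\eta L}\,\ell\le\rho R.\tag{6}$$

Call a run *trapped until time $k$* if $\sum_{j\le k}\mathcal E_j\le F$ and, for all $j\le k$, both $\|z_j-z^*\|\le R$ and $\operatorname{dist}(z_j)\le5aR$. Let $\mathcal T$ be the event that the run is trapped until time $T$.

### D.1 Localization

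**Lemma 4.** $\mathbb P\big(\sum_{k\le T}\mathcal E_k\le F\big)\le\mathbb P(\mathcal T)+1/8$.

*Proof.* Consider the three bounds
$$\max_{k\le T}\Big|\sum_{j<k}\mathbf 1_{\{\mathcal E_0+\dots+\mathcal E_j\le F\}}\langle h_j,\zeta_j\rangle\Big|\le F,\qquad L\eta^2\sum_{j<T}\|\zeta_j\|^2\le F,\qquad\max_{k\le T}\eta\Big\|\sum_{j<k}\zeta_j\Big\|\le\sqrt{F/L}.$$
The first martingale has variance at most $2\eta F\bar\sigma^2$, and $L\eta T\ge7$. By the inequalities of Doob and Markov, each bound fails with probability at most $L\eta^2T\bar\sigma^2/F\le1/24$. Assume that all three hold and that $\sum_{k\le T}\mathcal E_k\le F$. We show that the run is trapped.

Let $k\le T$. Since $\sqrt{F/L}\le S$, Cauchy-Schwarz gives $\|x_k-x_0\|\le\sqrt2S+S\le3S$. The hypothesis $\mathcal E_0\le F/T$ gives $D(z_0)\le F$ and $\|\nabla\phi(x_0)\|\le F/S$. Thus (3) and smoothness yield
$$V_k\le\phi(x_0)+3F,\qquad f(x_k,y^*)\ge\phi(x_0)-3F-\tfrac92L_1S^2.$$
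Subtracting,
$$D(z_k)+D(x_k,y^*)=V_k-f(x_k,y^*)\le11L_1S^2=11a^2\mu R^2.\tag{7}$$
In particular, $\operatorname{dist}(z_k)\le5aR$.

We prove $\|z_k-z^*\|\le R$ by induction. The case $k=0$ was just shown. Each step has length at most $\sqrt{2\gamma F}+\sqrt{\eta F}+\sqrt{F/L}\le3S$, so the induction hypothesis gives $\|z_k-z^*\|\le2R$.

Let $q=y_k-y^*$. On $[0,1]$, the nonnegative function $\psi(t)=D(x_k,y^*+tq)$ satisfies $\psi''\ge q^\top Cq-8\rho R^3$. Since $\psi(0)+\psi(1)-2\psi(1/2)\ge\frac14\min\psi''$, inequalities (5) and (7) give
$$\mu\|q-\Pi q\|^2\le q^\top Cq\le(44a^2+8a)\mu R^2.$$

For $j<k$, integrate $\nabla_2^2f$ from a nearest best response to $y_j$. The segment lies within $2R$ of $z^*$ and $\Pi C=0$, so $\|\Pi v_j\|\le2\rho R\|v_j\|/\mu$. Summing the updates of $y$ gives
$$\|\Pi q\|\le5aR+\frac{2\rho R}\mu\sqrt{\eta TF}+S\le7aR.$$
Hence $\|z_k-z^*\|\le(10a+\sqrt{44a^2+8a})R\le R$. ∎

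### D.2 Motion Along the Best-Response Set

**Lemma 5.** *Let $z,z'$ lie within $R$ of $z^*$, with $\operatorname{dist}(z),\operatorname{dist}(z')\le5aR$. For $w=z-z'$,*
$$\|\Pi(v(z)-v(z'))\|\le\frac{2\rho R}\mu\|(Hw)^y\|+\Big(\frac{6\rho^2R^2}\mu+\rho\operatorname{dist}(z)+\rho\operatorname{dist}(z')\Big)\|w\|.$$

*Proof.* Replace the $y$-blocks of $z$ and $z'$ by nearest best responses. The resulting points are at most $4R$ apart, and $v$ vanishes at both. On the segment between them, $\|v\|\le\rho(4R)^2/8=2\rho R^2$. Comparing corresponding points of the two segments and using (1), every $\tilde z\in[z',z]$ satisfies
$$\operatorname{dist}(\tilde z)\le\operatorname{dist}(z)+\operatorname{dist}(z')+2\rho R^2/\mu\le R.$$

Let $\bar z\in\mathcal M$ be obtained from $\tilde z$ by the same replacement, so $\|\bar z-z^*\|\le2R$. By Lemma 1, the vector $b=(\nabla^2f(\bar z)w)^y$ lies in $\operatorname{range}C(\bar z)$. Thus $\Pi b=\Pi(C(\bar z)-C)C(\bar z)^\dagger b$, and
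$$\|\Pi b\|\le\frac{2\rho R}\mu\|b\|\le\frac{2\rho R}\mu\big(\|(Hw)^y\|+2\rho R\|w\|\big).$$
Also $\|(\nabla^2f(\tilde z)w)^y-b\|\le\rho\operatorname{dist}(\tilde z)\|w\|$. Integrating along $[z',z]$ proves the lemma. ∎

### D.3 Coupling

By Lemma 4, it suffices to prove $\mathbb P(\mathcal T)\le3/8$.

**Step 1: two runs.** By Theorem 1, $\nu=-\min_i\lambda_i$ lies in $[\delta,L_1]$. Let $e$ be a unit vector with $Je=-\nu e$, and set
$$\alpha=1+\gamma\nu,\qquad n=\lceil\iota/(\gamma\nu)\rceil.$$
Then $14\le n\le T$ and $\gamma\nu n\le2\iota$.

Construct two runs $z_k,z_k'$ from $z_0$. They share all $\theta_k$, all $\xi_k$ with $k\ge1$, and the component of $\xi_0$ orthogonal to $Ne$. Given these, their components of $\xi_0$ along $Ne$ are independent. Conditional independence and Jensen's inequality give
$$\mathbb P(\mathcal T)^2\le\mathbb P(\mathcal T\cap\mathcal T').\tag{8}$$

We have $z_1-z_1'=te$ for a scalar $t$ with $|t|\ge\gamma\|\xi_0-\xi_0'\|$. Conditionally, the two free coordinates are uniform on the same centered interval. Their difference is therefore no more likely to lie in $[-s,s]$ than one of them is. A coordinate of $\xi_0$ has density at most $\sqrt d/r$, so
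$$\mathbb P\big(|t|\le\gamma r/(32\sqrt d)\big)\le1/16.\tag{9}$$

**Step 2: the normalized difference.** Let $I_k$ indicate that both runs are trapped until time $k+1$. Define
$$b_k=\frac{I_k}{t\alpha^k}\big(\nabla f(z_{k+1})-\nabla f(z'_{k+1})-H(z_{k+1}-z'_{k+1})\big),$$
$$m_k=\frac{I_k}{t\alpha^k}\big(\Xi(z_{k+1};\theta_{k+1})-\Xi(z'_{k+1};\theta_{k+1})\big),$$
$$X_0=e,\qquad X_{k+1}=\alpha^{-1}\big((I-\gamma J)X_k-\gamma N^{-1}(b_k+m_k)\big).$$
Whenever $I_k=1$, we have $X_k=(z_{k+1}-z'_{k+1})/(t\alpha^k)$. Hence $\|b_k\|\le\rho R\|X_k\|$, and $(m_k)$ is a martingale difference sequence with conditional second moments at most $\ell^2\|X_k\|^2$. By induction each $X_k$ is square integrable.

For a process $Y$, define the norm $[Y]=\big(\frac1n\sum_{k<n}\mathbb E\|Y_k\|^2\big)^{1/2}$. By (6),
$$[b]+\sqrt{2\eta L}\,[m]\le2\rho R\,[X].\tag{10}$$
Decompose $X_k-e=UZ_k+(0,\pi_k)$ with $\pi_k\in\ker C$. Then $Z_0=0$ and $\pi_0=0$.

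**Step 3: the component in $E$.** Put $\vartheta_i=(1-\gamma\lambda_i)/\alpha\in[0,1]$. By Theorem 1, the coordinates of $Z$ obey
$$Z_{i,k+1}=\vartheta_iZ_{i,k}-\frac\gamma\alpha s_i\langle w_i,b_k+m_k\rangle.$$
Let $g_i=\min\{\gamma n,1/(\lambda_i+\nu)\}$, with $1/0=\infty$. The numbers $\frac\gamma\alpha\vartheta_i^j$, $0\le j<n$, sum to at most $g_i$. Their squares sum to at most $\gamma g_i\le2\eta Lg_i^2$, because $\gamma/g_i=\max\{1/n,\gamma(\lambda_i+\nu)\}\le2\eta L$. Young's convolution inequality and orthogonality of martingale differences give
$$[Z_i]\le g_i\big([\langle w_i,b\rangle]+\sqrt{2\eta L}\,[\langle w_i,m\rangle]\big).\tag{11}$$
Moreover,
$$(\lambda_i+2L_1)g_i\le1+2L_1\gamma n\le5L_1\iota/\delta,\qquad|\lambda_i|g_i\le1+\gamma\nu n\le3\iota.$$

Multiply (11) by $(\lambda_i+2L_1)^{1/2}$ and take the Euclidean norm over $i$. With (10) and Theorem 1, this yields
$$[UZ]\le\|U\Gamma^{-1/2}\|^2\cdot\frac{5L_1\iota}\delta\cdot2\rho R\,[X]\le490a\,[X].\tag{12}$$
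Multiplying instead by $|\lambda_i|$ yields $[JUZ]\le\|U\|^2\cdot3\iota\cdot2\rho R\,[X]$. Since $(HX_k)^y=-(JX_k)^y/\tau$ and $JX_k=-\nu e+JUZ_k$,
$$[(HX)^y]\le\nu/\tau+192\,\iota\rho R\,[X].\tag{13}$$

**Step 4: the component in $\ker C$.** Here $\pi_{k+1}=\alpha^{-1}\big(\pi_k+\eta\Pi(b_k+m_k)^y\big)$. Because $\Pi(Hw)^y=0$ for all $w$, Lemma 5 bounds $\Pi b_k^y$. Each run also satisfies, on every sample path,
$$\sum_{k<n}I_k\operatorname{dist}(z_{k+1})^2\le F/(\eta\mu^2).$$
Apply Cauchy-Schwarz to the terms from Lemma 5 and orthogonality to the martingale. For every $k<n$,
$$(\mathbb E\|\pi_k\|^2)^{1/2}\le\eta n\frac{2\rho R}\mu[(HX)^y]+\Big(\frac{6\eta n\rho^2R^2}\mu+\frac{2\rho\sqrt{\eta nF}}\mu+\eta\sqrt n\,\ell\Big)[X].$$
By (5) and (6), $\eta^2n\ell^2\le\eta n\rho^2R^2/(2\mu)\le7a^2$. Substituting (13), and using (5) and $\gamma\nu n\le2\iota$, gives
$$[\pi]\le4a+(390\cdot14a^2+6a^2+3a)[X].$$
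Together with (12), this shows $[X-e]\le4a+\frac1{20}[X]$. Since $[X]\le1+[X-e]$, we conclude that
$$[X-e]\le1/14.\tag{14}$$

**Step 5: conclusion.** Suppose both runs are trapped until time $T$ and $|t|>\gamma r/(32\sqrt d)$. For $n/2\le k<n$, we have $\alpha^k\ge\exp(\iota/4)\ge\delta\sqrt d/(\rho\gamma r)$. Therefore
$$\|X_k\|\le\frac{2R}{|t|\alpha^k}\le\frac{64\rho R}\delta\le\frac12.$$
There are at least $n/3$ such indices, so $\frac1n\sum_{k<n}\|X_k-e\|^2\ge1/12$. By (14) and Markov's inequality, this has probability at most $12/196<1/16$. Now (8) and (9) give $\mathbb P(\mathcal T)^2\le1/8$, so $\mathbb P(\mathcal T)<3/8$. This proves Lemma 3. ∎

## E Convergence Rates

### E.1 Proof of Theorem 3

Put $\mathcal E_*=a^4\gamma\bar\varepsilon^2/4$. By (5), $\mathcal E_*\le\min\{\gamma\varepsilon^2,F/T\}$. Call $k<K$ a *steep index* if $\mathcal E_k>\mathcal E_*$. Call it a *saddle index* if it is not steep and $\lambda_{\min}(\nabla^2\phi(x_k))<-\delta$. At every other index, $z_k$ is an $(\varepsilon,\delta)$-local minmax equilibrium.

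In both parts, $K\ge T$ and (4) holds with $\beta=1$. By the Markov property, Lemma 3 applies from each saddle index.

**Proof of (a).** Taking expectations in (3) and summing gives
$$\mathcal B:=\mathbb E\sum_{k<K+T}\mathcal E_k\le2\Delta+4KL\eta^2\bar\sigma^2\le6c\beta\gamma\bar\varepsilon^2K.$$
The expected number of steep indices is at most $\mathcal B/\mathcal E_*$. By Lemma 3,
$$\frac F2\,\mathbb P(k\text{ is a saddle index})\le\mathbb E\sum_{j=k}^{k+T}\mathcal E_j.$$
Summing over $k$, the expected number of saddle indices is at most $2(T+1)\mathcal B/F\le4\mathcal B/\mathcal E_*$. The two expectations total at most $120c\beta K/a^4\le\beta K$.

**Proof of (b).** On every sample path, Lemma 2 gives
$$\sum_{k<K+T}\mathcal E_k\le4\Delta+24K\eta r^2\le28c\gamma\bar\varepsilon^2K\le\mathcal E_*K/32.$$
So at most $K/32$ indices are steep.

Open a window of $T+1$ indices at the first saddle index, another at the first saddle index after that window, and so on. Call a window successful if its total dissipation exceeds $F$. At most $K/(32T)$ windows are successful.

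Let $m=\lceil K/(8T)\rceil$. If there are more than $K/4$ saddle indices, then at least $m$ windows open, and at most $m/4$ of the first $m$ succeed. Each opened window succeeds with conditional probability at least $1/2$. Counting windows that never open as successes, the Azuma-Hoeffding inequality bounds the probability of this event by $\exp(-m/8)\le\beta$. Outside it, fewer than half the indices are steep or saddle indices. ∎

### E.2 Proof of Corollary 1

With probability at least $1-\beta$, some $z_j$ with $j<K$ is an $(\varepsilon,\delta)$-local minmax equilibrium. The hypothesis then forces $\nabla^2\phi(x_j)\succ\delta I$.

Let $\mathbb B$ be the closed ball of radius $8\varepsilon/\delta$ around $x_j$. On $\mathbb B$ we have $\|\nabla\phi\|\le\varepsilon+\varepsilon_0/2\le\varepsilon_0$, so continuity gives $\nabla^2\phi\succ\delta I$ there. The minimizer $x^*$ of $\phi$ on $\mathbb B$ thus satisfies $\|x^*-x_j\|\le\varepsilon/\delta$, and it is a critical point. For $x\in\mathbb B$, the function $G=V-\phi(x^*)$ obeys
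$$\frac\delta2\big(\|x-x^*\|^2+\operatorname{dist}(z)^2\big)\le G\le\frac{\|\nabla\phi\|^2}{2\delta}+\frac{\|v\|^2}{2\mu}\le\frac{\mathcal E}{2\gamma\delta}.\tag{15}$$
In particular, $G_j\le\varepsilon^2/\delta$.

Suppose $x_k\in\mathbb B$ and $G_k\le\varepsilon^2/\delta$. By (15), both $\|x_k-x^*\|$ and $\operatorname{dist}(z_k)$ are at most $\sqrt2\varepsilon/\delta$. By (1),
$$\|x_{k+1}-x_k\|\le\gamma\big(3\sqrt2\kappa L_1\varepsilon/\delta+r\big)\le\varepsilon/\delta,$$
so $x_{k+1}\in\mathbb B$. Lemma 2 gives $G_{k+1}\le(1-\gamma\delta/2)G_k+3\eta r^2\le\varepsilon^2/\delta$. Both properties therefore persist.

For $k\ge K$, inequalities (3) and (15) give $G_{k+1}\le(1-\gamma\delta)G_k$, which is the stated rate. Since $\mathcal E_k\le2G_k$ for these $k$, the step lengths are summable. Thus $z_k$ converges to a point $(x^*,y^*)\in\mathcal M$. ∎

### E.3 Proof of Proposition 1

**The game.** Fix a smooth 1-periodic function $h$ with $h'=-4$ on $[0,0.9]$. After subtracting a large constant, its values lie in $[-1.01M,-0.99M]$ for an absolute $M\ge200$. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

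For an integer $m\ge1$, put $h_m(t)=h(t)\chi(t-m-1)$. Its first two derivatives are bounded by an absolute $M_1\ge1$. Define
$$\Lambda=\frac{M_1\delta}{\kappa\rho},\qquad s=\frac{M\delta\Lambda}\kappa,\qquad b=\sqrt{\kappa/2},$$
$$\psi'(y)=\frac{\delta\Lambda}\kappa h_m(y/\Lambda),\qquad f(x,y)=\psi(y)-\mu(y-bx)^2.$$
Then $|\psi'''|\le\rho$ and $r\le s/200$. For small $c_1$, also $|\psi''|\le\mu$ and $s/\mu\le\Lambda/100$. So $f$ has the required constants.

The best response $y_*$ satisfies $|y_*-bx|\le s/\mu$, and
$$\phi'=b\psi'(y_*),\qquad\phi''=\frac{2\mu b^2\psi''(y_*)}{2\mu-\psi''(y_*)}.$$
Hence $\phi''(x)\le-4\delta/3$ whenever $p=bx/\Lambda$ is at most $m$ and has fractional part in $[0.01,0.89]$.

**The trajectory.** Put $t_k=2\mu(y_k-bx_k)$ and $\vartheta=1-b^2/\tau\in[27/28,1]$. Initialize with $p_0=0.01$ and $\vartheta t_0=-s$. The update gives
$$t_{k+1}=t_k+2\mu\eta\big(\psi'(y_k)+\xi_k^y+b\xi_k^x/\tau-\vartheta t_k\big).$$
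Thus $\vartheta t_{k+1}$ is a convex combination of $\vartheta t_k$ and a number within $0.01s$ of $\psi'(y_k)$. By induction, $\vartheta t_k\in[-1.02s,-0.98s]$ and $y_k\le(m+1)\Lambda$ for as long as $p_k\le m$.

During this time, each increment of $p_k$ lies between $0.97$ and $1.03$ times $\gamma\delta M/(2\vartheta)$. For small $c_1$ it is at most $0.001$. The iterates therefore cross intervals of length $0.88$, on which $\phi''<-\delta$, alternating with intervals of length $0.12$. They begin with an interval of the first kind. So at least three quarters of every initial segment of length $K\le m/(2\gamma\delta M)$ has $\phi''<-\delta$.

**The initial gap.** We have $|\phi'|\le1.01bs$, and $\phi'=0$ for $bx\ge(m+3)\Lambda$. Also $\phi$ is nonincreasing and $D(z_0)\le s^2/\mu\le s\Lambda$. Therefore
$$\Delta\le6ms\Lambda=\frac{6mMM_1^2\delta^3}{\kappa^3\rho^2}.$$
Choose the largest $m$ for which the right side is at most $\Delta_0$. For small $c_1$, we have $m\ge1$ and $m/(2\gamma\delta M)\ge c_1\kappa^3\rho^2\Delta_0/(\gamma\delta^4)$. ∎
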